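# Instance-Optimal Minimization of Optimized Certainty Equivalent Risk: A Local Modulus, Algorithms, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of the optimized certainty equivalent (OCE) risk of a convex Lipschitz loss from $n$ samples. Existing rates depend on worst-case quantities, such as the range of the loss or the variance of the risk weights over all decisions. We determine the optimal dimension-free rate for every utility and every law of the loss at the minimizer. It is given by a local modulus $\omega_n(s)$: the largest increase in OCE caused by raising the optimal loss by at most $s$ pointwise and at most $s/\sqrt n$ in root mean square.

For $M$-Lipschitz convex losses on a set of diameter $D$, the minimax excess risk is $\omega_n(MD)$. For $\mu$-strongly convex losses, the minimax distance to the minimizer is $r_n=\min\{D,M\kappa_n/\mu\}$ and the minimax excess risk is $\omega_n(Mr_n)$. Here $\kappa_n^{-2}$ is an effective sample size of the weights at the minimizer. The bounds match up to universal constants, with no logarithmic factors. Losses may be unbounded, and utilities may be nonsmooth and of arbitrary growth. Our algorithms use $O(n)$ gradient evaluations and attain the first two rates without any knowledge of the law.

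## 1 Introduction

A risk measure summarizes a random loss by a number that gives extra weight to bad outcomes. The OCE of Ben-Tal and Teboulle (1986, 2007) does this through a convex function $u$. It includes Conditional Value-at-Risk (CVaR), entropic risk and monotone mean-variance risk. By duality, minimizing an OCE is distributionally robust optimization with a divergence penalty.

The gradient of an OCE is a weighted mean of loss gradients, and the weights form the density of a worst-case distribution. Gupte, Prashanth and Bhat (2026) used this formula to minimize OCE risk for unbounded losses and non-Lipschitz utilities. They assume that the variance of the weights is bounded over all decisions. For entropic risk, this variance can be exponentially larger at a poor decision than at the optimal one, and it can also be infinite.

This leaves a basic question. Given a utility, which feature of a problem decides how many samples are needed to minimize its risk? We answer it in terms of one distribution on the real line, the law of the loss at the minimizer.

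**Table 1.** Guarantees for convex OCE minimization, in terms of the total number $n$ of samples.

| Reference | Risk | Bound depends on | Rate | Matching lower bound |
|---|---|---|---|---|
| Levy et al. 2020 | CVaR, $\chi^2$ penalty | range of the loss | $\tilde O(n^{-1/2})$ | worst case |
| Gladin et al. 2026 | entropic | weight variance at all decisions | $O(n^{-1/4})$ | no |
| Wei et al. 2026 | entropic | range, variances along the iterates | $O(n^{-1/2})$ | restricted algorithms |
| Gupte et al. 2026 | twice differentiable $u$ | weight variance at all decisions | $\tilde O(n^{-1/4})$ | no |
| This work | any $u$ | law of the optimal loss | $\omega_n(MD)$ | every $u$, law and $n$ |

**Our contributions.** We introduce a local Wasserstein modulus of the OCE. We prove that it is the minimax rate over all problems with a given optimal loss law, both for convex and for strongly convex losses (Theorem 2). The lower bounds hold even if the learner is told this law (Theorem 5).

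For convex losses, we give a single-pass method that attains the rate for all laws at once (Theorem 3). It needs no variance bound, no bound on the loss and no prior interval for the OCE threshold.

For strongly convex losses, we give a method whose distance to the minimizer depends only on the weights at the minimizer (Theorem 4). These weights need no moment beyond the first.

For entropic risk with parameter $\beta$, the results show when exponential constants are real. Convex problems require $e^{\Omega(\beta MD)}$ samples for every optimal loss law, whereas strongly convex problems have no such factor.

**Related work.** Levy et al. (2020) obtained nearly optimal worst-case rates for CVaR and the $\chi^2$ penalty. Lee et al. (2020) gave uniform convergence bounds for Lipschitz utilities. Duchi and Namkoong (2021) and Li (2026) studied worst-case sample sizes for divergence balls. Moduli of continuity describe minimax rates in Donoho and Liu (1991), and local rates for risk-neutral optimization in Chatterjee et al. (2016). Our modulus is different and was suggested by the Wasserstein bound in Remark 1 of Gupte et al. (2026). We know of no earlier characterization of OCE minimization for each loss law.

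Several tools come from earlier work:

- The $\ell_1$ distance between ordered weights equals the difference of their totals. This is used by Levy et al. (2020, Proposition 2) and Gupte et al. (2026, Lemma 6).
- The adaptive step sizes are those of Streeter and McMahan (2010) and Duchi et al. (2011). Our use of them is related to the self-bounding argument of Srebro et al. (2010) and the local analysis of Grimmer (2019).
- Asi and Duchi (2019) showed that proximal steps need a variance bound only at the optimum. Fagan and Iyengar (2018) applied implicit steps to log-sum-exp objectives. Doubling epochs follow Hazan and Kale (2014).
- Capped weights appear in Gladin et al. (2026) and Li (2026). We choose the cap by adding an artificial observation, a device resembling conformal risk control (Angelopoulos et al. 2024).

**Preliminaries.** We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. The norm $\|\cdot\|$ is Euclidean and $\Pi$ is the Euclidean projection. Probability spaces are enlarged whenever extra randomness is needed. The class $\mathcal X_u$ consists of the random variables $X$ for which $u(X-t)$ is integrable for all real $t$. It is stable under bounded perturbations. The letters $c$ and $C$ denote positive universal constants.

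## 2 A Local Modulus for OCE Risk

**Assumption 1.** The utility $u:\mathbb R\to\mathbb R$ is convex and nondecreasing, and $1$ is an interior point of the range of $\partial u$.

This assumption holds throughout. For $X\in\mathcal X_u$, let
$$\mathrm{OCE}(X)=\min_{t\in\mathbb R}\ \{t+\mathbb E\,u(X-t)\}.$$
This functional is monotone, convex and cash-additive, and the minimum is attained.

**Definition 1.** A *threshold* of $X$ is a minimizer $t$ above. A *weight* of $X$ is a random variable $W$ such that $\mathbb EW=1$ and $W\in\partial u(X-t)$ a.s. for some threshold $t$.

Weights exist by first-order optimality. If $u$ is differentiable, the weight $u'(X-t)$ is a.s. unique, and the shortfall risk $\mathrm{SR}_{u',1}(X)$ is a threshold.

**Definition 2.** Let $\mathcal D_n(s)$ be the set of random variables $\Delta$, defined jointly with a copy of $X$, such that $0\le\Delta\le s$ and $\mathbb E\Delta^2\le s^2/n$. Define
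$$\omega_n(X,s)=\sup_{\Delta\in\mathcal D_n(s)}\mathrm{OCE}(X+\Delta)-\mathrm{OCE}(X),
\qquad
\kappa_n(X)=\sup_{W}\ \sup_{\Delta\in\mathcal D_n(1)}\mathbb E[W\Delta],$$
where $W$ ranges over the weights of $X$.

Both quantities depend only on the law of $X$, which we omit when it is clear. By the quantile coupling, $\omega_n(s)$ is the largest increase in OCE over laws within $\mathcal W_\infty$-distance $s$ and $\mathcal W_2$-distance $s/\sqrt n$. The number $\kappa_n^{-2}$ lies in $[1,n]$ and acts as an effective sample size.

**Lemma 1.** Let $W$ be a weight of $X\in\mathcal X_u$.

(a) For bounded $\Delta$, $\mathrm{OCE}(X+\Delta)\ge\mathrm{OCE}(X)+\mathbb E[W\Delta]$. Moreover, $s/\sqrt n\le s\kappa_n\le\omega_n(s)\le s$.

(b) For $a\ge1$, $a\,\omega_n(s)\le\omega_n(as)$. For $m\le n$, $\omega_m(s)\le\omega_n(s\sqrt{n/m})$ and $\kappa_m\le\kappa_n\sqrt{n/m}$.

(c) Let $g$ be a random vector with $\|g\|\le1$, and let $(W_i,g_i)_{i\le n}$ be i.i.d. copies of $(W,g)$. Then
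$$\mathbb E\Big(\sum_iW_i^2\Big)^{1/2}\le n\kappa_n,\qquad
\mathbb E\Big\|\frac1n\sum_iW_ig_i-\mathbb E[Wg]\Big\|\le2\kappa_n,\qquad
\mathbb E(W-n\kappa_n)^+\le\kappa_n .$$

### The Modulus for Common Utilities

**Proposition 1.** For every $X\in\mathcal X_u$ and $s>0$, $\omega_n(s)\to0$ as $n\to\infty$. In addition:

(a) *CVaR.* If $u(x)=x^+/\alpha$ with $\alpha\in(0,1)$, then $\omega_n(s)=s\kappa_n=s\min\{1,(\alpha n)^{-1/2}\}$ for every law.

(b) *Smooth utilities.* If $u'$ is $H$-Lipschitz, as for monotone mean-variance risk, then $s\kappa_n\le\omega_n(s)\le s\kappa_n+Hs^2/(2n)$.

(c) *Entropic risk.* Let $u(x)=(e^{\beta x}-1)/\beta$ and $\pi_n=\sup\{\mathbb E[W1_A]:\Pr(A)\le1/n\}\in[1/n,\kappa_n]$. Then $\omega_n(s)$ lies between the maximum and the sum of
$$s\kappa_n\qquad\text{and}\qquad\beta^{-1}\log\big(1+(e^{\beta s}-1)\pi_n\big).$$

(d) *Effective sample size.* Let $u$ be differentiable and let $Q$ be the measure with density $W$. For $1<p\le2$ and $k>0$,
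$$\kappa_n\le\|W\|_{L_p}\,n^{1/p-1},\qquad Q(W\ge n)\le\kappa_n\le Q(W>k)+\sqrt{k/n}.$$

## 3 OCE Risk Optimization

Write $\mathrm{OCE}(\theta)=\mathrm{OCE}(F(\theta,\xi))$. From i.i.d. copies of $\xi$, we wish to find
$$\theta_*\in\arg\min_{\theta\in\Theta}\mathrm{OCE}(\theta).$$

**Assumption 2.** The set $\Theta\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. On an open convex set containing $\Theta$, each $F(\cdot,\xi)$ is $M$-Lipschitz and $\mu$-strongly convex, where $\mu\ge0$. Also, $F(\theta,\xi)\in\mathcal X_u$ for one $\theta$, and hence for all.

The case $\mu=0$ is plain convexity. An *evaluation* returns $F(\theta,\xi)$ and a measurably chosen subgradient $\nabla F(\theta,\xi)$.

Let $\nu$ be the law of any $X\in\mathcal X_u$. Let $\mathcal P(\nu)$ be the class of problems, in any dimension, that satisfy Assumption 2 and have a minimizer with $F(\theta_*,\xi)\sim\nu$. Define $\mathcal E_n(\nu)$ as the infimum of all $\epsilon$ for which some estimator based on $n$ samples achieves
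$$\mathrm{OCE}(\hat\theta)-\mathrm{OCE}(\theta_*)\le\epsilon$$
with probability at least $0.9$ on every problem in $\mathcal P(\nu)$. For $\mu>0$, define $\mathcal R_n(\nu)$ in the same way for $\|\hat\theta-\theta_*\|$. Finally, set
$$r_n=\min\{D,\ M\kappa_n(\nu)/\mu\},\qquad\text{with } r_n=D\text{ if }\mu=0 .$$

**Theorem 2 (Minimax rates).** For every utility $u$, every such law $\nu$, all $M,D>0$, $\mu\ge0$ and $n\ge5$,
$$\omega_n(\nu,cMr_n)\le\mathcal E_n(\nu)\le\omega_n(\nu,CMr_n).$$
If $\mu>0$, then also $c\,r_n\le\mathcal R_n(\nu)\le C\,r_n$.

This follows from the next three theorems.

**Convex case.** Put $b=MD$. If $u$ is not differentiable, the algorithm first replaces it by
$$\tilde u(x)=\epsilon^{-1}\int_x^{x+\epsilon}u(y)\,dy,\qquad\epsilon=b/\sqrt n .$$

> **Algorithm 1.** Fix $\theta_1\in\Theta$. Each phase uses $n$ fresh samples.
>
> 1. *Cap.* Evaluate $y_i=F(\theta_1,Z_i)$ for $1\le i\le n$, and add $y_0=\max_iy_i+4b$. Find $t'$ with $\sum_{i=0}^nu'(y_i-t')=n+1$. Set $K=2u'(y_0-t')$, so that $K\ge2$. Let $\bar u$ have derivative $\min\{u',K\}$ and agree with $u$ near $-\infty$.
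> 2. *Threshold.* Find $t_1$ with $\sum_{i=1}^n\bar u'(F(\theta_1,Z_i')-t_1)=n$. Set $T=[t_1-2b,\,t_1+2b]$.
> 3. *Descent.* Write $z_k=(\theta_k,t_k/M)$. For $k=1,\dots,n$, draw $\xi_k$ and set
> $$w_k=\bar u'(F(\theta_k,\xi_k)-t_k),\qquad g_k=\big(w_k\nabla F(\theta_k,\xi_k),\ M(1-w_k)\big),$$
> $$z_{k+1}=\Pi_{\Theta\times(T/M)}(z_k-\eta_kg_k),\qquad\eta_k=3D\Big(\sum_{j\le k}\|g_j\|^2\Big)^{-1/2}.$$
> No step is taken while the sum is zero. Output $\hat\theta=\frac1n\sum_{k=1}^n\theta_k$.

**Theorem 3 (Convex case).** Under Assumption 2, Algorithm 1 uses $3n$ samples and $3n$ evaluations. For every $\theta\in\Theta$,
$$\mathbb E\,\mathrm{OCE}(\hat\theta)\le\mathrm{OCE}(\theta)+900\,\omega_n\big(F(\theta,\xi),\,9MD\big).$$

The proof rewrites the regret of phase 3 as a perturbation of the comparator's losses that belongs to $\mathcal D_n(9b)$. The variance of the weights along the iterates therefore never needs to be bounded. Phases 1 and 2 locate the threshold and limit the effect of a single sample, at a cost controlled by the same modulus.

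**Strongly convex case.** Here each gradient is weighted implicitly, through a scalar equation.

> **Algorithm 2.** Run epochs with $m=1,2,4,\dots,2^{\lfloor\log_2n\rfloor}$. Each epoch starts from the previous output, denoted $\theta_1$. The first starting point is arbitrary.
>
> 1. Draw fresh samples $Z_1,\dots,Z_m$. Let $t_1$ minimize $t+\frac1m\sum_iu(F(\theta_1,Z_i)-t)$. Set $\eta=64/(\mu m)$.
> 2. For $k=1,\dots,m$, draw $i$ uniformly from $\{1,\dots,m\}$ and solve
> $$w\in\partial u\big(F(\theta_k,Z_i)-t_k-2\eta M^2w\big).$$
> Set $\theta_{k+1}=\Pi_\Theta(\theta_k-\eta w\nabla F(\theta_k,Z_i))$ and $t_{k+1}=t_k-\eta M^2(1-w)$.
> 3. Output $\frac1m\sum_{k=1}^m\theta_k$.

The inclusion has a unique solution, which is the derivative of a Moreau envelope of $u$.

**Theorem 4 (Strongly convex case).** Suppose Assumption 2 holds with $\mu>0$, and let $\nu$ be the law of $F(\theta_*,\xi)$.

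(a) Algorithm 2 uses at most $2n$ samples and $4n$ evaluations. Its output $\theta^\circ$ satisfies $\mathbb E\|\theta^\circ-\theta_*\|\le160\,r_n$.

(b) Given any $r\ge r_n$, run Algorithm 1 on $\Theta\cap\{\theta:\|\theta-\theta^\circ\|\le3200r\}$, with $6400r$ in place of $D$. With probability at least $0.9$, its output has excess risk at most $\omega_n(\nu,CMr)$.

**Lower bounds.** The next result applies to all estimators, including those that know $\nu$ and see the entire function $F(\cdot,\xi)$ for each sample.

**Theorem 5 (Lower bounds).** For all $u,\nu,M,D,\mu$ and $n$, there is a finite family $\mathcal P_0\subset\mathcal P(\nu)$ in dimension $(40n)^2$ such that every estimator based on $n$ samples satisfies
$$\max_{\mathcal P_0}\Pr\big(\mathrm{OCE}(\hat\theta)-\mathrm{OCE}(\theta_*)\ge\omega_n(\nu,cMr_n)\big)\ge\tfrac15 .$$
If $\mu>0$, then also $\max_{\mathcal P_0}\Pr(\|\hat\theta-\theta_*\|\ge cr_n)\ge\frac25$.

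## 4 Applications

In this section $u$ is differentiable, $W$ is the weight at $\theta_*$, and $Q$ is the worst-case distribution with density $W$.

**Variance at the minimizer only.** Suppose $\mu>0$ and $\mathrm{Var}(W)=\sigma_*^2$. Theorem 4 and Proposition 1(d) give
$$\mathbb E\|\theta^\circ-\theta_*\|\le\frac{160M}{\mu}\sqrt{\frac{1+\sigma_*^2}{n}} .$$
Theorem 7 of Gupte et al. (2026) gives order $n^{-1/4}$ in the total sample count, under smoothness and a variance bound at every decision. If only $W\in L_p$ for some $1<p<2$, the same algorithm attains order $n^{1/p-1}$. Algorithms 1 and 2 are consistent with no moment condition beyond Assumption 2.

**Exponential constants for entropic risk.** Proposition 1(c) gives $\omega_n(s)\ge s-\beta^{-1}\log n$. Hence, for $\mu=0$ and $n\le e^{c\beta MD/2}$, the minimax excess risk is at least $cMD/2$. This holds even if the optimal loss is constant.

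The exponential factor multiplies only $\pi_n$, which is $o(n^{-1/2})$ when $W\in L_2$. The leading term in Theorem 3 is then $O(MD\sqrt{(1+\sigma_*^2)/n})$.

For $\mu>0$ the factor disappears. Since $\omega_n(s)\le3s\kappa_n$ when $\beta s\le1$, Theorem 4(b) gives excess risk
$$O\Big(\frac{M^2(1+\sigma_*^2)}{\mu n}\Big)\qquad\text{whenever}\qquad n\ge C(1+\sigma_*^2)\Big(\frac{\beta M^2}{\mu}\Big)^2 .$$

**A cutoff at the relative entropy.** Suppose $\log W$ concentrates under $Q$ around its mean, which is the relative entropy $\mathrm{KL}$ of $Q$ from the sampling distribution. By Proposition 1(d), $\kappa_n$ falls from near $1$ to near $0$ as $\log n$ passes $\mathrm{KL}$. Chatterjee and Diaconis (2018) found this cutoff for importance sampling with known weights. Theorem 2 shows that it also governs strongly convex OCE minimization, where the weights are unknown.

For example, consider entropic risk with a Gaussian optimal loss of variance $v^2$. The cutoff is at $\log n=\beta^2v^2/2+O(\beta v)$, whereas bounds based on $\mathbb EW^2$ require $\log n\ge\beta^2v^2$.

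**Uniform variance bounds.** Suppose the weights have variance at most $\sigma_1^2$ at every decision, as in Gupte et al. (2026). Applying Algorithm 1 to a Moreau envelope of $u$ gives expected excess risk $O(MD\sqrt{(1+\sigma_1^2)/n})$ for convex losses. See Appendix B.3.

## 5 Conclusions

We characterized the dimension-free rates of convex and strongly convex OCE minimization through the law of the optimal loss. The universal constants appear inside $\omega_n$, so for entropic risk we do not identify the constant in the exponent. The algorithm for strongly convex excess risk needs an upper bound on $r_n$, while the other two guarantees adapt to the law. We do not treat nonconvex losses, unbounded loss gradients, or the dependence on a fixed dimension.

---

# Supplementary Material

**Organization.** Appendix A proves the properties of the modulus. Appendices B and C analyze the two algorithms. Appendix D proves the lower bounds and deduces Theorem 2.

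Two random variables are *ordered* if one is a.s. at least the other. Ordered variables satisfy $\mathbb E|V-V'|=|\mathbb EV-\mathbb EV'|$. We often apply this to $u'(Y-t)$ and $u'(Y-t')$.

## A Properties of the Modulus

### A.1 Proof of Lemma 1

(a) Let $t$ be the threshold associated with $W$. For every $t'$,
$$u(X+\Delta-t')\ge u(X-t)+W(\Delta+t-t').$$
Add $t'$, take expectations and minimize over $t'$. This proves the first claim, and hence $s\kappa_n\le\omega_n(s)$. The constant $\Delta=n^{-1/2}$ gives $\kappa_n\ge n^{-1/2}$. Monotonicity and cash-additivity give $\omega_n(s)\le s$.

(b) The map $a\mapsto\mathrm{OCE}(X+a\Delta)-\mathrm{OCE}(X)$ is convex and vanishes at $0$, which gives the first claim. The others follow from $\mathcal D_m(s)\subset\mathcal D_n(s\sqrt{n/m})$.

(c) Let $S=(\sum_iW_i^2)^{1/2}$ and let $J$ be an independent uniform index. With $0/0=0$, the variable $\Delta=W_J/S$ belongs to $\mathcal D_n(1)$, and $\mathbb E[W_J\Delta]=\mathbb ES/n$. This proves the first bound.

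By symmetrization with independent signs $\varepsilon_i$, the second expectation is at most $\frac2n\mathbb E\|\sum_i\varepsilon_iW_ig_i\|\le\frac2n\mathbb ES$.

For the third bound, every event $A$ with $\Pr(A)\le1/n$ satisfies $\mathbb E[W1_A]\le\kappa_n$. The event $\{W>n\kappa_n\}$ therefore has no subevent of probability $1/n$. So its probability is below $1/n$, and we may take it as $A$. ∎

### A.2 Proof of Proposition 1

Let $t$ be a threshold, and let $V$ be the right derivative of $u$ at $X+s-t$. This variable is integrable, since $V\le u(X+s+1-t)-u(X+s-t)$. For every $k>0$,
$$\omega_n(s)\le\sup_{\Delta\in\mathcal D_n(s)}\mathbb E[V\Delta]\le\frac{ks}{\sqrt n}+s\,\mathbb E(V-k)^+ .$$
Let $n\to\infty$ and then $k\to\infty$.

(a) Subadditivity bounds the increase in CVaR by $\mathrm{CVaR}_\alpha(\Delta)\le\min\{s,\|\Delta\|_{L_2}/\sqrt\alpha\}$. Conversely, $W=1_A/\alpha$ is a weight when $A$ is an upper-tail event of probability $\alpha$. Take $\Delta=\min\{1,(\alpha n)^{-1/2}\}1_A$ in the definition of $\kappa_n$.

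(b) Take expectations in $u(X+\Delta-t)\le u(X-t)+W\Delta+H\Delta^2/2$.

(c) The increase in OCE equals $\beta^{-1}\log\mathbb E[We^{\beta\Delta}]$. The lower bounds follow from Lemma 1(a) and the choice $\Delta=s1_A$. For the upper bound, the exponential series gives
$$e^{\beta\Delta}\le1+\beta\Delta+(\Delta/s)^2(e^{\beta s}-1).$$
Let $U$ be independent and uniform on $[0,1]$. The event $\{U\le(\Delta/s)^2\}$ has probability at most $1/n$, so $\mathbb E[W(\Delta/s)^2]\le\pi_n$. Now use $\log(1+x+y)\le x+\log(1+y)$ for $x,y\ge0$.

(d) Let $\Delta\in\mathcal D_n(1)$ and let $p'\ge2$ be conjugate to $p$. Then $\mathbb E\Delta^{p'}\le1/n$, and Hölder's inequality gives the first bound. For the lower bound, take $\Delta=1\{W\ge n\}$. For the last bound, split at $W=k$ and apply Cauchy–Schwarz with $\mathbb E[W^21\{W\le k\}]\le k$. ∎

## B Convex Case

We first assume that $u$ is differentiable, and hence continuously differentiable. Fix $\theta\in\Theta$ and let $X=F(\theta,\xi)$. Let $W=u'(X-t^\circ)$ be its weight, and set
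$$\kappa=\kappa_n(X),\qquad q=\omega_n(X,7b)/b .$$
Lemma 1 gives $1/n\le n^{-1/2}\le\kappa\le q$.

Call $Y$ *nearby* if it is defined jointly with a copy of $X$ and $|Y-X|\le b$. Let $V_Y$ denote its weight. Every $F(\theta',\xi)$ with $\theta'\in\Theta$ is nearby.

We write $P$ for expectation over a fresh copy of $X$, and any variables defined with it, while the batches of phases 1 and 2 are held fixed. We write $P_n$ for the average over the batch under discussion.

### B.1 The Cap and the Threshold

**Lemma 6.** Let $(\psi_t)_{t\in\mathbb R}$ be functions with values in $[0,k]$, pointwise nondecreasing in $t$ or pointwise nonincreasing in $t$. For any $\tau$ depending on a batch of $n$ i.i.d. samples,
$$\mathbb E\,P\psi_\tau\le2\,\mathbb E\,P_n\psi_\tau+8k/n .$$

*Proof.* Fix $a>0$ such that $P\psi_t\ge a$ for some $t$. Let $\psi^a$ be the pointwise infimum of all such $\psi_t$. Monotonicity and bounded convergence give $P\psi^a\ge a$. If $P\psi_\tau\ge a$, then $P_n\psi_\tau\ge P_n\psi^a$. The multiplicative Chernoff bound for $\psi^a$ now gives
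$$\Pr(P\psi_\tau\ge a)\le\Pr(P_n\psi_\tau\ge a/2)+e^{-na/(8k)} .$$
For all other $a>0$ the left side is zero. Integrate over $a$. ∎

**Lemma 7.** Let $\Pr(A)\le1/n$, and let $V^A=u'(X+6b1_A-\tau_A)$ be the weight of $X+6b1_A$. Then $\mathbb E[V^A1_A]\le q$. Moreover, for every nearby $Y$ and every event $B$,
$$\mathbb E[V_Y1_B]\le(1+n\Pr(B))\,q .$$

*Proof.* Lemma 1(a) and monotonicity give
$$\mathrm{OCE}(X+7b1_A)\ge\mathrm{OCE}(X+6b1_A)+b\,\mathbb E[V^A1_A]\ge\mathrm{OCE}(X)+b\,\mathbb E[V^A1_A].$$
Since $7b1_A\in\mathcal D_n(7b)$, the first claim follows.

Write $V_Y=u'(Y-\tau)$. If $\tau\ge\tau_A-b$, then $V_Y\le V^A$ on $A$. Otherwise, $V_Y\ge V^A$ off $A$. Both weights have mean one, so in either case $\mathbb E[V_Y1_A]\le\mathbb E[V^A1_A]\le q$. Finally, split $B$ into at most $1+n\Pr(B)$ events of probability at most $1/n$. ∎

**Lemma 8.** We have $\mathbb EK\le10nq$. There is also a function $e$ of the first batch with $\mathbb Ee\le25q$ such that $P(V_Y-K)^+\le e$ for all nearby $Y$.

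*Proof.* Let $x_i=F(\theta,Z_i)$ and $W_i=u'(x_i-t^\circ)$. Note that $|x_i-y_i|\le b$.

*Size of the cap.* Let $j$ be the first index maximizing $y_1,\dots,y_n$, and let $J$ be an independent uniform index. Apply Lemma 7 to the copy $x_J$ of $X$ and the event $A=\{J=j\}$. For the deterministic number $\tau_A$, we obtain
$$\mathbb E\,u'(x_j+6b-\tau_A)\le nq .$$
Put $\varphi_i=u'(x_i-\tau_A)$. Then $\varphi_J\le V^A$, with equality off $A$, so $1-q\le\mathbb E\varphi_J\le1$. Since $\varphi_J$ and $W_J$ are ordered, $\mathbb E\sum_i|\varphi_i-W_i|\le nq$.

If $t'\ge\tau_A-b$, then $K/2\le u'(x_j+6b-\tau_A)$. Otherwise $u'(y_i-t')\ge\varphi_i$ for all $i\ge1$, and the equation for $t'$ gives
$$K/2\le n+1-\sum_i\varphi_i\le1+\Big|n-\sum_iW_i\Big|+\sum_i|W_i-\varphi_i| .$$
By Lemma 1(c), $\mathbb EK/2\le nq+1+2n\kappa+nq\le5nq$.

*Mass above the cap.* Define
$$B=\{X>\max_ix_i\},\qquad\psi_t=\big(W-u'(X+b-t)\big)^+,\qquad e=(1+nP1_B)\,q+P\psi_{t'} .$$
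Let $Y$ be nearby, with $V_Y=u'(Y-\tau)$. Off $B$ we have $Y\le X+b\le y_0-2b$.

If $\tau\ge t'-2b$, then $V_Y\le K$ off $B$, so $(V_Y-K)^+\le V_Y1_B$.

If $\tau<t'-2b$, then $V_Y\ge\varphi:=u'(X+b-t')$ everywhere, and $\varphi\le K$ off $B$. Thus $(V_Y-K)^+\le V_Y1_B+V_Y-\varphi$. Moreover, $P(V_Y-\varphi)=P(W-\varphi)\le P\psi_{t'}$.

In both cases Lemma 7 gives $P(V_Y-K)^+\le e$.

It remains to bound $\mathbb Ee$. The differences $W_i-u'(x_i+b-t')$ all have the same sign, and $u'(x_i+b-t')\ge u'(y_i-t')$. The equation for $t'$ therefore yields
$$P_n\psi_{t'}\le|P_nW-1|+K/(2n),$$
whose expectation is at most $7q$. Apply Lemma 6 to $\min\{\psi_t,n\kappa\}$, and use $\psi_t\le\min\{\psi_t,n\kappa\}+(W-n\kappa)^+$. This gives $\mathbb EP\psi_{t'}\le14q+8\kappa+\kappa\le23q$. Exchangeability gives $\mathbb EP1_B\le1/(n+1)$, so $\mathbb Ee\le25q$. ∎

Phase 3 minimizes the restricted risk
$$\bar R(Y)=\min_{t\in T}\ \{t+P\,\bar u(Y-t)\}.$$
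This is finite for nearby $Y$, because $\bar u\le u$ and $\bar u$ is nondecreasing and equals $u$ near $-\infty$. Its value can be far from the OCE, but its increments are close.

**Lemma 9.** There is a function $E$ of the first two batches, with $\mathbb EE\le290q$, such that every nearby $Y$ satisfies
$$\big|[\bar R(Y)-\bar R(X)]-[\mathrm{OCE}(Y)-\mathrm{OCE}(X)]\big|\le bE .$$

*Proof.* Since $|F(\theta,Z_i')-F(\theta_1,Z_i')|\le b$, the equation $P_n\bar u'(X-t)=1$ on the second batch has a root in $[t_1-b,t_1+b]$. Let $\tilde t$ be the smallest such root, and set
$$\delta=|P\bar u'(X-\tilde t)-1|,\qquad E=2e+\delta .$$

Condition on the first batch and let $\bar W=\min\{W,K\}=\bar u'(X-t^\circ)$. Lemmas 1(c) and 8 give $|P\bar W-1|\le e$ and a conditional bound $\mathbb E|P_n\bar W-1|\le2\kappa+e$.

The families $\psi_t^\pm=(\bar u'(X-t)-\bar W)^\pm$ are monotone in $t$ and bounded by $K$. For each $t$, one of the two vanishes identically. Hence $P_n(\psi^+_{\tilde t}+\psi^-_{\tilde t})=|1-P_n\bar W|$. By Lemma 6, the conditional mean of $\delta$ is at most
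$$e+2(2\kappa+e)+16K/n .$$
Thus $\mathbb E\delta\le239q$, and $\mathbb EE\le290q$.

Now fix both batches and a nearby $Y$. Let $\bar\tau$ attain $\bar R(Y)$, and put $\bar V_Y=\bar u'(Y-\bar\tau)$. If $P\bar V_Y<1$, optimality forces $\bar\tau=t_1-2b\le\tilde t-b$. Then $Y-\bar\tau\ge X-\tilde t$, so $P\bar V_Y\ge1-\delta$. The case $P\bar V_Y>1$ is symmetric, and hence $|P\bar V_Y-1|\le\delta$.

The variables $\bar V_Y$ and $\min\{V_Y,K\}$ are ordered. Therefore
$$P|\bar V_Y-V_Y|\le|P\bar V_Y-P\min\{V_Y,K\}|+P(V_Y-K)^+\le\delta+2e=E .$$

Let $Y_a=X+a(Y-X)$ for $a\in[0,1]$. Both $\mathrm{OCE}(Y_a)$ and $\bar R(Y_a)$ are Lipschitz in $a$. At any point, each is touched from above by the differentiable function obtained by freezing its minimizing $t$. Their derivatives are thus $P[V_{Y_a}(Y-X)]$ and $P[\bar V_{Y_a}(Y-X)]$ almost everywhere. These differ by at most $bE$. Integrate over $a$. ∎

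### B.2 Proof of Theorem 3

Condition on the first two batches. Fix $t\in T$, and let $z=(\theta,t/M)$, $w=(w_1,\dots,w_n)$ and $S_k=\sum_{j\le k}\|g_j\|^2$. The domain of phase 3 has squared diameter at most $17D^2$. Also, $\|g_k\|^2\le M^2(2w_k^2+1)$ and $\sum_k\|g_k\|^2/\sqrt{S_k}\le2\sqrt{S_n}$. The standard telescoping bound for projected gradient steps gives
$$\sum_k\langle g_k,z_k-z\rangle\le\frac{17D^2}{2\eta_n}+\frac12\sum_k\eta_k\|g_k\|^2\le6D\sqrt{S_n}\le9b\|w\|+6b\sqrt n. \tag{1}$$

Define $\Delta_k=9b\,w_k/\|w\|$, with $\Delta_k=0$ if $w=0$. These variables do not depend on $t$, and
$$\sum_kw_k\Delta_k=9b\|w\|,\qquad\sum_k\Delta_k^2\le81b^2 .$$
Write $F_k=F(\theta_k,\xi_k)$ and $X_k=F(\theta,\xi_k)$. Convexity of $F$, and then of $\bar u$, gives
$$\begin{aligned}
\langle g_k,z_k-z\rangle-w_k\Delta_k
&\ge t_k-t+w_k\big[(F_k-t_k)-(X_k+\Delta_k-t)\big]\\
&\ge\big[t_k+\bar u(F_k-t_k)\big]-\big[t+\bar u(X_k+\Delta_k-t)\big].
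\end{aligned}$$
Combining this with (1) yields the pathwise inequality
$$\frac1n\sum_k\big[t_k+\bar u(F_k-t_k)\big]\le t+\frac1n\sum_k\bar u(X_k+\Delta_k-t)+\frac{6b}{\sqrt n}. \tag{2}$$

The sample $\xi_k$ is independent of $z_k$, and $\theta'\mapsto\bar R(F(\theta',\xi))$ is convex. The expectation of the left side of (2) is therefore at least $\mathbb E\bar R(F(\hat\theta,\xi))$.

For the right side, let $J$ be an independent uniform index. Then $X_J$ is a copy of $X$, and $\Delta_J\in\mathcal D_n(9b)$. The variable $Y=X_J+\min\{\Delta_J,b\}$ is nearby and satisfies $\mathrm{OCE}(Y)\le\mathrm{OCE}(X)+\omega_n(9b)$. Moreover,
$$\mathbb E(\Delta_J-b)^+\le\frac{\mathbb E\Delta_J^2}{4b}\le\frac{21b}n .$$
Take expectations in (2), use that $\bar u$ is $K$-Lipschitz, and minimize over $t\in T$. We obtain
$$\mathbb E\bar R(F(\hat\theta,\xi))\le\bar R(Y)+\frac{21Kb}n+\frac{6b}{\sqrt n}.$$
Apply Lemma 9 to both sides, then average over the batches using Lemma 8. Since $bq\le\omega_n(9b)$,
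$$\mathbb E\,\mathrm{OCE}(\hat\theta)-\mathrm{OCE}(X)\le\omega_n(9b)+(580+210+6)\,bq\le797\,\omega_n(9b).$$

Finally, suppose $u$ is not differentiable. Its replacement $\tilde u$ is differentiable, satisfies Assumption 1, and obeys $u(x)\le\tilde u(x)\le u(x+\epsilon)$. Replacing $u$ by $\tilde u$ thus raises every OCE by an amount in $[0,\epsilon]$, and raises the modulus by at most $\epsilon$. Since $\epsilon\le\omega_n(9b)/9$, the bound for $u$ is
$$\epsilon+797\big(\omega_n(9b)+\epsilon\big)\le900\,\omega_n(9b).\qquad∎$$

### B.3 Uniform Variance Bounds

Let $\sigma^2=1+\sigma_1^2$ and $u_\lambda(x)=\min_y\{u(y)+(x-y)^2/(2\lambda)\}$. Then $u_\lambda\le u$, and $u_\lambda$ satisfies Assumption 1. Denote its risk by $\mathrm{OCE}_\lambda$.

If $X=F(\theta,\xi)$ has weight $W$ and threshold $t$, the subgradient inequality gives
$$u_\lambda(X-t')\ge u(X-t)+W(t-t')-\lambda W^2/2 .$$
Hence $0\le\mathrm{OCE}(\theta)-\mathrm{OCE}_\lambda(\theta)\le\lambda\sigma^2/2$ on $\Theta$. Choosing $y=X-t$ in the definition of $u_\lambda$ gives $\mathrm{OCE}_\lambda(X+\Delta)\le\mathrm{OCE}(X)+\mathbb E\Delta^2/(2\lambda)$.

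The modulus for $u_\lambda$ is therefore at most $\lambda\sigma^2/2+s^2/(2\lambda n)$. Theorem 3, applied to $u_\lambda$ with $\lambda=b/(\sigma\sqrt n)$, gives excess risk $O(b\sigma/\sqrt n)$ for $u$. ∎

## C Strongly Convex Case

### C.1 Proof of Theorem 4

**Part I: weights at the minimizer.** Let $X=F(\theta_*,\xi)$, with threshold $t_*$. The pair $(\theta_*,t_*)$ minimizes $t+\mathbb Eu(F(\theta,\xi)-t)$ over $\Theta\times\mathbb R$.

If an expectation of convex functions is finite near a point, each of its subgradients there is the expectation of a measurable selection of subgradients (Rockafellar and Wets 1982). By the chain rule and first-order optimality, there are thus $W\in\partial u(X-t_*)$ and $g\in\partial F(\theta_*,\xi)$ with $\|g\|\le M$ and
$$\mathbb EW=1,\qquad\langle\mathbb E[Wg],\theta-\theta_*\rangle\ge0\quad\text{for all }\theta\in\Theta. \tag{3}$$

Consider an epoch of size $m$, and condition on its starting point. Let $r=\|\theta_1-\theta_*\|$, and let $(x_i,W_i,g_i)$ be the values of $(X,W,g)$ at $Z_i$.

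Since $|x_i-F(\theta_1,Z_i)|\le Mr$, monotonicity of $\partial u$ shows that $t+\frac1m\sum_iu(x_i-t)$ has a minimizer $\tilde t$ with $|\tilde t-t_1|\le Mr$. Choose $\hat w_i\in\partial u(x_i-\tilde t)$ with $\sum_i\hat w_i=m$, such that all differences $\hat w_i-W_i$ have the same sign. If $\tilde t\ne t_*$, the sign condition is automatic. If $\tilde t=t_*$, move the $W_i$ in one direction within their subdifferentials until their sum is $m$. In both cases,
$$\sum_i|\hat w_i-W_i|=\Big|m-\sum_iW_i\Big| .$$
Set $\gamma=\|\frac1m\sum_i\hat w_ig_i-\mathbb E[Wg]\|$. This identity and Lemma 1(c) give
$$\mathbb E\gamma\le4M\kappa_m,\qquad\mathbb E\|\hat w\|\le3m\kappa_m. \tag{4}$$

Let $H(\theta)=\frac1m\sum_i\hat w_i\,(F(\theta,Z_i)-x_i)$. By strong convexity and (3),
$$H(\theta)\ge\frac\mu2\|\theta-\theta_*\|^2-\gamma\|\theta-\theta_*\|\ge\frac\mu4\|\theta-\theta_*\|^2-\frac{\gamma^2}\mu. \tag{5}$$

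**Part II: one epoch.** Condition on the batch, and let
$$\Phi_k=\|\theta_k-\theta_*\|^2+(t_k-\tilde t)^2/M^2,$$
so that $\Phi_1\le2r^2$. Suppose step $k$ draws $i$ and computes $w$. Put $h=(F(\theta_k,Z_i)-t_k)-(x_i-\tilde t)$. Expanding the squares, and using convexity and $w\ge0$, gives
$$\Phi_{k+1}\le\Phi_k-2\eta\,(wh+t_k-\tilde t)+\eta^2M^2(2w^2+1).$$
Monotonicity of $\partial u$ gives $(w-\hat w_i)(h-2\eta M^2w)\ge0$. Hence
$$wh\ge\hat w_ih+2\eta M^2w(w-\hat w_i)\ge\hat w_ih+\eta M^2(w^2-\hat w_i^2).$$
Substituting this cancels the terms in $w^2$:
$$\Phi_{k+1}\le\Phi_k-2\eta\,(\hat w_ih+t_k-\tilde t)+\eta^2M^2(2\hat w_i^2+1).$$

The average of $\hat w_ih+t_k-\tilde t$ over $i$ equals $H(\theta_k)$, because $\hat w$ has mean one. Also $\|\hat w\|^2\ge m$. Taking expectations over the indices and summing over $k$ yields
$$\frac1m\sum_k\mathbb EH(\theta_k)\le\frac{r^2}{\eta m}+\frac{3\eta M^2\|\hat w\|^2}{2m}.$$
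Insert $\eta=64/(\mu m)$ and use (5). The output $\bar\theta$ of the epoch satisfies
$$\mathbb E\big[\|\bar\theta-\theta_*\|^2\,\big|\,\text{batch}\big]\le\frac{r^2}{16}+\frac{4\gamma^2}{\mu^2}+\frac{384M^2\|\hat w\|^2}{\mu^2m^2}.$$
We take square roots before averaging over the batch, so no second moment of $W$ is needed. By (4),
$$\mathbb E\|\bar\theta-\theta_*\|\le\frac r4+\frac{68M\kappa_m}\mu. \tag{6}$$

**Part III: conclusion.** Let $L=\lfloor\log_2n\rfloor$. Strong convexity and the Lipschitz bound imply that the initial distance is at most $2M/\mu$. Lemma 1(b) gives $\kappa_{2^j}\le2^{(L+1-j)/2}\kappa_n$. Iterating (6),
$$\mathbb E\|\theta^\circ-\theta_*\|\le\frac M\mu\Big(\frac2{n^2}+\frac{68\sqrt2}{1-\sqrt2/4}\,\kappa_n\Big)\le\frac{160M\kappa_n}\mu .$$
The distance is also at most $D$, which proves (a).

For (b), Markov's inequality shows that the restricted domain contains $\theta_*$ with probability at least $0.95$. On that event, apply Theorem 3 with comparator $\theta_*$, followed by Markov's inequality. With conditional probability at least $0.95$, the excess risk is at most $18000\,\omega_n(57600Mr)$. Lemma 1(b) moves the outer constant inside. ∎

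## D Lower Bounds

### D.1 Proof of Theorem 5

Let $X\sim\nu$ and $N=40n$. The unknown minimizer will be an $N\times N$ matrix, of which each sample reveals one row and one column.

**Part I: two partitions.** Given $\Delta\in\mathcal D_n(s)$, split the probability space into $N$ cells of equal probability, in decreasing order of $\Delta$. Let $J$ be the cell index. Set $a_1=s$, and let $a_{j+1}$ be the essential infimum of $\Delta$ on cell $j$. Then $\Delta\le a_J$ and $\|a\|^2\le s^2+N\,\mathbb E\Delta^2\le41s^2$. After normalizing, there is a unit vector $a\ge0$ with
$$\Delta\le7s\,a_J. \tag{7}$$

We use this construction twice. First, choose a weight $W$ and $\Delta'\in\mathcal D_n(1)$ with $\mathbb E[W\Delta']\ge\kappa_n/2$. Let $I$ be the cell index for $\Delta'$, and let $p_i=\mathbb E[W1\{I=i\}]$. By (7) and Cauchy–Schwarz, $\kappa_n/14\le\|p\|\le1$. Define
$$v=\frac p{\|p\|},\qquad\rho=\min\Big\{\frac D2,\ \frac{M\|p\|}{4\mu}\Big\}\ge\frac{r_n}{56},\qquad s=\frac{M\rho}{224}.$$

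Second, choose $\Delta\in\mathcal D_n(s)$ such that
$$h:=\mathrm{OCE}(X+\Delta)-\mathrm{OCE}(X)\ge\omega_n(s)/2 .$$
Let $J$ and $a$ satisfy (7) for this $\Delta$. Place both constructions on one space by making them conditionally independent given $X$.

**Part II: the problems.** Let $\Theta$ be the Euclidean ball of radius $\rho$ in $\mathbb R^{N\times N}$. For a sign matrix $\varepsilon$, put $\theta_{*,ij}=\rho\,\varepsilon_{ij}v_ia_j$, so that $\|\theta_*\|=\rho$. A sample $\xi$ consists of $(X,I,J)$ together with row $I$ and column $J$ of $\theta_*$. Define
$$F(\theta,\xi)=X+\frac M4\|(\theta-\theta_*)_{I\cdot}\|+\frac M4\|(\theta-\theta_*)_{\cdot J}\|+\frac\mu2\big(\|\theta\|^2-\rho^2\big).$$
This is a fixed function of $(\theta,\xi)$. Only the law of $\xi$ depends on $\varepsilon$.

The loss is $\mu$-strongly convex. Since $\mu\rho\le M/4$, it is $M$-Lipschitz on the open ball of radius $2\rho$. Also $F(\theta_*,\xi)=X$. Lemma 1(a) and the bound $\mu\|\theta_{*,i\cdot}\|=\mu\rho v_i\le Mp_i/4$ give
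$$\begin{aligned}
\mathrm{OCE}(\theta)-\mathrm{OCE}(X)
&\ge\frac M4\sum_ip_i\|(\theta-\theta_*)_{i\cdot}\|+\mu\langle\theta_*,\theta-\theta_*\rangle+\frac\mu2\|\theta-\theta_*\|^2\\
&\ge\frac\mu2\|\theta-\theta_*\|^2 .
\end{aligned}\tag{8}$$
Thus $\theta_*$ is a minimizer, and these problems form a finite family $\mathcal P_0\subset\mathcal P(\nu)$.

**Part III: distance.** Draw $\varepsilon$ uniformly. It suffices to prove the probability bounds under this prior.

Let $\mathcal I$ and $\mathcal J$ be the rows and columns not selected by any of the $n$ samples. Put
$$A=\sum_{i\in\mathcal I}v_i^2,\qquad B=\sum_{j\in\mathcal J}a_j^2 .$$
Each row and each column is selected with probability at most $1/40$. Markov's inequality, applied to $1-A$ and $1-AB$, gives
$$\Pr(A\ge\tfrac12)\ge0.95,\qquad\Pr(AB\ge\tfrac12)\ge0.9 .$$

Let $\chi_{ij}$ indicate that the sign of $\hat\theta_{ij}$ differs from $\varepsilon_{ij}$, counting zero as positive. Given the data and the estimator's randomness, the $\chi_{ij}$ with $(i,j)\in\mathcal I\times\mathcal J$ are independent fair bits. Moreover,
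$$|\hat\theta_{ij}-\theta_{*,ij}|\ge\rho\,v_ia_j\chi_{ij}. \tag{9}$$
By symmetry, $\sum_{\mathcal I\times\mathcal J}v_i^2a_j^2\chi_{ij}\ge AB/2$ with conditional probability at least $1/2$. Therefore
$$\Pr\big(\|\hat\theta-\theta_*\|\ge\rho/2\big)\ge0.45, \tag{10}$$
which proves the distance bound.

**Part IV: excess risk.** Call $j\in\mathcal J$ *bad* if $\sum_{i\in\mathcal I}v_i^2\chi_{ij}\ge A/2$. Under the same conditioning, columns are bad independently, each with probability at least $1/2$.

Choose a uniform subset $\mathcal J'\subset\mathcal J$ of size $N/2$. Randomly discard bad columns of $\mathcal J'$ so that each column of $\mathcal J'$ is bad and retained with conditional probability exactly $1/2$, independently. Call the retained set $S_1$.

The sampled column indices are i.i.d. uniform, so $\mathcal J'$ is a uniformly random half of $\{1,\dots,N\}$. Let $S_2=\mathcal J'\setminus S_1$, and split the complement of $\mathcal J'$ into $S_3$ and $S_4$ by fair coins. These four sets form a partition and have the same distribution.

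For a fixed set $S$, define
$$f(S)=\mathrm{OCE}\big(X+4\Delta1\{J\in S\}\big)-\mathrm{OCE}(X).$$
Convexity gives $h\le\frac14\sum_{l=1}^4f(S_l)$. At least one of the four terms is therefore at least $h$, and so $\Pr(f(S_1)\ge h)\ge1/4$.

If $A\ge1/2$, then by (9) every bad column $j$ has error at least $\rho a_j/2$. Since $M\rho/8=28s$, inequality (7) shows that, for a fresh $\xi$,
$$F(\hat\theta,\xi)\ge X+4\Delta1\{J\in S_1\}-\mu\rho^2/2 .$$
With probability at least $\frac14-0.05=\frac15$, the excess risk is thus at least $h-\mu\rho^2/2$.

If $h\ge\mu\rho^2$, this is at least $h/2$. If $h<\mu\rho^2$, then (8) and (10) give excess risk at least $\mu\rho^2/8\ge h/8$ with probability at least $0.45$. In either case, with probability at least $1/5$, the excess risk is at least
$$\frac h8\ge\frac{\omega_n(s)}{16}\ge\omega_n(s/16)\ge\omega_n(cMr_n).\qquad∎$$

### D.2 Proof of Theorem 2

The lower bounds follow from Theorem 5.

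For the upper bounds, run the algorithms with $m=\lfloor n/5\rfloor$ in place of $n$, so that at most $n$ samples are used. If $\mu=0$, apply Theorem 3 with comparator $\theta_*$, followed by Markov's inequality. If $\mu>0$, apply Theorem 4(a) with Markov's inequality for the distance, and Theorem 4(b) with $r=r_m$ for the excess risk.

Since $n/m\le9$, Lemma 1(b) gives $r_m\le3r_n$ and $\omega_m(s)\le\omega_n(3s)$. It also moves all outer constants into the argument of $\omega_n$. ∎
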